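\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Early termination in the computation of maximal invariant sets of lightly damped linear and switched systems with smooth non-convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of iterations needed to compute the exact maximal invariant set of a discrete-time linear or switched linear system under non-convex constraints with Lipschitz gradients. Wang, Jungers and Ong proved that a stopping test based on the S-procedure succeeds after finitely many iterations. We add a second semidefinite test and analyse it for lightly damped systems, that is, stable perturbations of size $\delta$ of a system that splits into an orthogonal and a stable block. If the averaged damping points strictly inward, the new algorithm, supplied with two constants independent of $\delta$, stops after $o(1/\delta)$ iterations. If it points outward somewhere, order $1/\delta$ is necessary. In the inward case the count is at most $\delta^{-r/(r+2)+o(1)}$ for a linear system whose orthogonal block consists of $r$ rotations, for almost all angles. It is polylogarithmic in $1/\delta$ for a switched system whose orthogonal blocks generate a dense subgroup of $SO(d)$, $d\ge3$, and logarithmic if in addition their entries are algebraic and $d\neq4$. Under a nondegeneracy condition, the exponent and the logarithm are optimal. We give examples with these rates on which the S-procedure test needs at least order $1/\delta$ iterations.
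\end{abstract}

\section{Introduction}

The maximal invariant set of a constrained system consists of the initial states from which the constraints are never violated. It serves as a terminal set in predictive control and as a safety certificate; see the survey \cite{Bla}. It is usually computed by imposing the constraints one time step after another until the new ones are redundant. For a stable linear system and a compact constraint set with the origin in its interior, this happens after finitely many steps \cite{GT}.

With non-convex constraints, the difficulty is to recognize redundancy. Polynomial data can be handled by polynomial optimization \cite{RV}. Wang, Jungers and Ong \cite{WJO} treat all constraints that have quadratic upper and lower bounds, and test redundancy with Linear Matrix Inequalities (LMIs) obtained from the S-procedure. Their main result \cite[Theorems 1 and 2]{WJO}, extended to switched systems in their Section 4.1, is that this test succeeds at some finite iteration and then yields the exact set. They give no rate, and they point out that the test can stop later than necessary.

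Explicit iteration bounds are known for convex constraints, see \cite[Theorem 3]{ASJ}, \cite[Theorem 2.7]{AG} and \cite[Theorem 5]{OK}, and the recent paper \cite{WA} gives one for linear difference inclusions. The first three bounds estimate the time that trajectories need to pass from an outer set to an inner one. For a fixed gap between the two sets, this settling time is at least of order $1/\delta$ when the spectral radius is $1-\delta$. Lightly damped systems are therefore the expensive case, and the undamped limit need not be finitely determined at all \cite[Theorem 2.1]{AG}. Switching makes matters worse, since the number of constraints can grow exponentially with the number of iterations.

This paper shows that it is often unnecessary to wait for the system to settle. For constraints with Lipschitz gradients, we give an algorithm that is exact for every stable system and never stops later than that of \cite{WJO}. For lightly damped systems (Assumption \ref{as:light}), Theorem \ref{th:main} gives a sign condition that separates $o(1/\delta)$ iterations from at least order $1/\delta$. On the favourable side we obtain the rate $\delta^{-r/(r+2)+o(1)}$ for $r$ oscillatory modes with typical frequencies (Theorem \ref{th:torus}), and polylogarithmic or logarithmic rates for switching among rotations that generate a dense subgroup of $SO(d)$, $d\ge 3$ (Theorem \ref{th:switched}). On the same instances the test of \cite{WJO} can need order $1/\delta$ iterations, even when all constraints are quadratic.

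The algorithm takes as input a certificate that we call a margin. In general we prove that a margin independent of $\delta$ exists, but checking it is a non-convex problem over a fixed horizon. For strictly star-shaped sets, under conditions on the damping, a lower bound on the radial derivatives of the constraints suffices (Propositions \ref{pr:uniform} and \ref{pr:modes}). All rates are asymptotic as $\delta\to0$, with constants that depend on the other data.

The closest antecedent of the new test is \cite[Theorem 1]{OK}, which certifies redundancy of box constraints by expanding a power of the system matrix in lower powers. We allow non-convex constraints by charging for the spread of the expansion. Combining gradient inequalities in a semidefinite program is an idea from performance estimation \cite{DT}. The analysis uses classical first-order averaging \cite{SVM}, and the sign condition is a strict form of Nagumo's condition (see \cite{Bla}) for the averaged system. A link between invariant polygons and rational approximation of the rotation angle goes back to Dmitriev, Dynkin and Karpelevich \cite{Kar}.

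Section \ref{se:pre} recalls the standard iteration and the test of \cite{WJO}. Section \ref{se:main} contains the new test and the main theorem. Section \ref{se:part} derives the rates for two classes of systems, and Section \ref{se:ex} works out three examples.

We write $\mathcal I_m=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on $\delta$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Statements involving $\delta$ are meant for all sufficiently small $\delta>0$.

\section{Preliminaries}\label{se:pre}

Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in X:=\{x\in\R^n:H_i(x)\le1,\ i\in\mathcal I_m\},
\end{equation}
where $\sigma(t)\in\mathcal I_M$ is arbitrary. A linear system is the case $M=1$, and we then drop the index $\sigma$. For a word $w=(\sigma_1,\dots,\sigma_N)$ of length $|w|=N$, let $A_w=A_{\sigma_N}\cdots A_{\sigma_1}$. The empty word gives the identity.

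\begin{assumption}\label{as:stable}
The joint spectral radius $\rho=\lim_{N}\max_{|w|=N}\|A_w\|^{1/N}$ is smaller than one.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $H_i:\R^n\to\R$ has a locally Lipschitz gradient and satisfies $H_i(0)=0$. Moreover, $H_1(x)=\|x\|^2/R^2$ for some $R>0$.
\end{assumption}

Both assumptions are in force throughout. As in \cite{WJO}, the ball constraint can be added to any bounded constraint set. Fix a ball containing $X$ and all the sets $A_\sigma X$, and constants $L_0,L\ge0$ such that, on this ball,
\begin{equation}\label{eq:semi}
\|\nabla H_i(y)\|\le L_0,\qquad H_i(x)\ge H_i(y)+\nabla H_i(y)^T(x-y)-\frac L2\|x-y\|^2 .
\end{equation}
If all the $H_i$ are convex, one can take $L=0$.

The standard iterates and the maximal invariant set are
\[
O_k=\{x:A_vx\in X\text{ for all }|v|\le k\},\qquad O_\infty=\bigcap_{k\ge0}O_k .
\]
If $O_{k+1}=O_k$, then $O_k$ is invariant and equals $O_\infty$. Let $k_{\min}$ be the least such $k$. No correct stopping test can succeed before $k_{\min}$.

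The test of \cite{WJO}, which we call the \emph{S-test}, uses quadratic functions $H_i^l$ and $H_i^u$. Both equal $H_i$ if $H_i$ is quadratic. Otherwise they are the lower and upper bounds $\nabla H_i(0)^Tx\mp\frac{L_i}2\|x\|^2$, with $L_i$ chosen so that they are valid on the set defined by the quadratic constraints. The S-test succeeds at iteration $k$ if, for every $i$ and every $|w|=k+1$, there are $\tau_{l,v}\ge0$ with
\begin{equation}\label{eq:Stest}
H_i^u(A_wx)-1\le\sum_{l\in\mathcal I_m}\sum_{|v|\le k}\tau_{l,v}\bigl(H_l^l(A_vx)-1\bigr)\qquad\text{for all }x\in\R^n .
\end{equation}
This is an LMI of size $n+1$. Let $k_S$ be the first iteration at which the S-test succeeds. By \cite[Theorem 2 and Section 4.1]{WJO}, $k_S$ is finite and $O_{k_S}=O_\infty$.

\section{The proposed approach}\label{se:main}

The S-test compares each constraint with a model built at the origin. We instead expand a constraint at the point where it would be violated, and look for a violation at an earlier time.

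\subsection{A stopping test based on gradients}

\begin{definition}
Let $\mathcal M$ be a set of $n\times n$ matrices, $a>0$ and $k_0\ge0$. The triple $(\mathcal M,a,k_0)$ is a \emph{margin} if, for every $k\ge k_0$ with $O_{k+1}\ne O_k$, there are $x\in O_k$, a word $w$ of length $k+1$ and an index $i$ such that $y=A_wx$ satisfies
\begin{equation}\label{eq:margin}
H_i(y)\ge1\qquad\text{and}\qquad\nabla H_i(y)^T\Lambda y\ge a\quad\text{for all }\Lambda\in\mathcal M .
\end{equation}
\end{definition}

We call $X$ \emph{strictly star-shaped with constant $a>0$} if $\nabla H_i(y)^Ty\ge a$ whenever $y\in X$ and $H_i(y)=1$. This holds with $a=1$ if each $H_i$ is either convex or positively homogeneous of degree at least one, for instance an indefinite quadratic form.

\begin{lemma}\label{le:margin}
(i) If $X$ is strictly star-shaped with constant $a$, then $(\{I\},a,0)$ is a margin.

(ii) Suppose that the first inequality in \eqref{eq:margin} implies the second, for all $i$ and all $y=A_wx$ with $x\in O_{k_0}$ and $|w|=k_0+1$. Then $(\mathcal M,a,k_0)$ is a margin.
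\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:margin}]
(i) At any point of $X$, the active constraints decrease strictly in the direction of the origin. As $X$ is closed, it follows that $tX\subseteq X$, and hence $tO_k\subseteq O_k$, for $t\in[0,1]$. Suppose $x\in O_k$, $|w|=k+1$ and $A_wx\notin X$. Let $t\in[0,1)$ be the largest number with $tA_wx\in X$. Some constraint is active at $tA_wx$, so $tx$ has the required property.

(ii) Suppose $k\ge k_0$, $x\in O_k$, $|w|=k+1$ and $H_i(A_wx)>1$. Write $A_w=A_{w'}A_{w''}$ with $|w'|=k_0+1$. Then $A_{w''}x\in O_{k_0}$, so the hypothesis applies to $y=A_wx$.
\end{proof}

Given a margin, choose a matrix $\Lambda_w\in\mathcal M$ for each word $w$ with $|w|>k_0$. For such a word, put $\Delta_v=A_v-A_w$ and define
\begin{equation}\label{eq:sdp}
\begin{aligned}
\mathcal R(w):=\inf_{\mu\ge0,\,s,\,t}\quad&L_0R\,s+\frac L2R^2\,t\\
\text{s.t.}\quad&\Bigl\|\sum_{|v|<|w|}\mu_v\Delta_v-\Lambda_wA_w\Bigr\|\le s,\qquad\sum_{|v|<|w|}\mu_v\Delta_v^T\Delta_v\preceq tI .
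\end{aligned}
\end{equation}
The two constraints are LMIs of sizes $2n$ and $n$. One such problem serves all $m$ constraints.

\begin{lemma}\label{le:test}
If $k\ge k_0$ and $\mathcal R(w)<a$ for all $|w|=k+1$, then $O_k=O_\infty$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:test}]
Otherwise take $x,w,i,y$ as in \eqref{eq:margin}, and let $g=\nabla H_i(y)$. For $|v|\le k$, \eqref{eq:semi} gives
\[
0\ge H_i(A_vx)-H_i(y)\ge g^T\Delta_vx-\frac L2\|\Delta_vx\|^2 .
\]
Take a feasible point of \eqref{eq:sdp} with value below $a$, multiply by $\mu_v$ and sum. Since $\|x\|\le R$, we get $0\ge g^T\Lambda_wy-L_0Rs-\frac L2R^2t>0$, a contradiction.
\end{proof}

\begin{algo}\label{al:main}
The input consists of System \eqref{eq:sys}, a margin $(\mathcal M,a,k_0)$ and the rule $w\mapsto\Lambda_w$.
\begin{enumerate}
\item Set $k=0$.
\item If the S-test succeeds at iteration $k$, go to Step 5.
\item If $k\ge k_0$ and $\mathcal R(w)<a$ for all $|w|=k+1$, go to Step 5.
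\item Increase $k$ by one and go to Step 2.
\item Return $k^*=k$ and $O_{k^*}$.
\end{enumerate}
\end{algo}

\subsection{Lightly damped systems}

We now keep the constraints fixed and let the matrices depend on a small parameter $\delta>0$. The constants in \eqref{eq:semi} are chosen independently of $\delta$.

\begin{assumption}\label{as:light}
For each $\sigma$, $A_\sigma=A_\sigma^0+\delta B_\sigma+o(\delta)$, where $A^0_\sigma=\operatorname{diag}(U_\sigma,F_\sigma)$. The $U_\sigma$ are orthogonal $d\times d$ matrices with $1\le d\le n$, and the family $\{F_\sigma\}$, if present, has joint spectral radius smaller than one.
\end{assumption}

For $M=1$, every matrix $A^0$ with bounded powers and spectral radius one has this form in suitable coordinates. Let $\Pi=\operatorname{diag}(I_d,0)$ and let $E$ be its range. We identify a $d\times d$ matrix $V$ with $\operatorname{diag}(V,0)$, so the empty product of the $U_\sigma$ is $\Pi$. There is $\lambda\in(0,1)$ such that $\|A_w^0-U_w\|\le C\lambda^{|w|}$ for all $w$, and $A_w^0x=U_wx$ for $x\in E$.

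Let $\G$ be the closure of the set of all products $U_w$. It is a closed subsemigroup of the orthogonal group, hence a compact Lie group, with identity $\Pi$. Define
\begin{equation}\label{eq:Nd}
\eps(N)=\max_{V\in\G}\min_{|v|<N}\|V-U_v\|,\qquad
N_\delta=\min\{N\in\Z:N\ge\ln(1/\delta),\ \eps(N)^2\le\delta N\}.
\end{equation}
By compactness $\eps(N)\to0$. For any fixed $s>0$, the integer $\lceil s/\delta\rceil$ therefore satisfies both conditions when $\delta$ is small. Hence
\begin{equation}\label{eq:small}
N_\delta=o(1/\delta).
\end{equation}
Multiplication by an element of $\G$ is an isometry of $\G$. So for every $j\ge0$, the products $U_v$ with $j\le|v|<j+N$ are also $\eps(N)$-dense in $\G$.

The part of the constraint set that matters in the long run is described by
\[
D=\{y\in E:H_i(Vy)\le1\ \ \forall V\in\G,\ \forall i\},\qquad
D^\circ=\{y\in E:H_i(Vy)<1\ \ \forall V\in\G,\ \forall i\}.
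\]
Both sets are invariant under $\G$. Every $V\in\G$ is a limit of products $A_v^0$ with $|v|\to\infty$, so
\begin{equation}\label{eq:core}
A_v^0x\in X\text{ for all }v\quad\Longrightarrow\quad\Pi x\in D .
\end{equation}

The \emph{mean damping} along a nonempty word $w=(\sigma_1,\dots,\sigma_N)$ is
\begin{equation}\label{eq:Gamma}
\Gamma_w=-\frac1N\sum_{j=1}^NV_jB_{\sigma_j}U_{\sigma_j}^TV_j^T,\qquad V_j=U_{\sigma_N}\cdots U_{\sigma_{j+1}},\quad V_N=\Pi .
\end{equation}
These matrices are uniformly bounded, do not depend on $\delta$, and satisfy $\Gamma_w=\Pi\Gamma_w\Pi$. Let $\mathcal L_k=\{\Gamma_w:|w|>k\}$, and let $\mathcal L$ be the set of limit points of $\Gamma_w$ as $|w|\to\infty$. For $M=1$, the mean ergodic theorem shows that $\mathcal L$ consists of a single matrix $\Gamma$, which commutes with $U$.

\begin{definition}
The damping is \emph{inward} if $\nabla H_i(y)^T\Lambda y>0$ for all $\Lambda\in\mathcal L$ and all $y\in D$ and $i$ with $H_i(y)=1$. It is \emph{outward somewhere} if $\nabla H_i(y)^T\Lambda y<0$ for some $\Lambda\in\mathcal L$, some $y$ in the closure of $D^\circ$ and some $i$ with $H_i(y)=1$.
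\end{definition}

\begin{lemma}\label{le:exp}
Under Assumption \ref{as:light}, uniformly over words of length $1\le N\le1/\delta$,
\begin{align}
A_w&=A_w^0+O(\delta N),\label{eq:exp0}\\
A_w&=(I-\delta N\Gamma_w)U_w+O(\lambda^N+\delta+\delta^2N^2)+o(\delta N).\label{eq:exp1}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:exp}]
Let the subscripts $>j$ and $<j$ denote the products over the letters after and before position $j$. Then
\[
A_w-A_w^0=\sum_{j=1}^NA^0_{>j}\,(A_{\sigma_j}-A^0_{\sigma_j})\,A_{<j}.
\]
The products of the $A^0_\sigma$ are bounded. By the discrete Gronwall inequality, so are the products of at most $1/\delta$ of the $A_\sigma$, and \eqref{eq:exp0} follows. In the sum, replace $A_{<j}$ by $A^0_{<j}$ and $A_{\sigma_j}-A^0_{\sigma_j}$ by $\delta B_{\sigma_j}$. The error is $O(\delta^2N^2)+o(\delta N)$. Next replace all products of the $A_\sigma^0$ by those of the $U_\sigma$. This costs $O(\lambda^N)+O\bigl(\delta\sum_j(\lambda^{j-1}+\lambda^{N-j})\bigr)=O(\lambda^N+\delta)$. Finally, $U_{>j}=V_j$ and $U_{<j}=U_{\sigma_j}^TV_j^TU_w$, which gives \eqref{eq:exp1}.
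\end{proof}

\begin{remark}
For a small fixed $s>0$ and $N=\lfloor s/\delta\rfloor$, \eqref{eq:exp0} puts $A_1^N$ close to the compact set $\G$, so its spectral radius is at least $1/2$. Thus $1-\rho=O(\delta)$, and $N_\delta=o(1/(1-\rho))$.
\end{remark}

The next lemma explains the square in \eqref{eq:Nd}: an $\eps$-dense set reproduces the identity to order $\eps^2$ after averaging.

\begin{lemma}\label{le:group}
There are $\eps_0,C>0$, depending only on $\G$, with the following property. If a finite set $S\subseteq\G$ is $\eps$-dense in $\G$ and $\eps\le\eps_0$, then there is a probability vector $\nu$ on $\{V\in S:\|V-\Pi\|\le C\eps\}$ with $\|\sum_V\nu_VV-\Pi\|\le C\eps^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:group}]
If $\G$ is finite, then $\Pi\in S$ for small $\eps_0$. Otherwise let $\mathfrak g\neq0$ be its Lie algebra. Near $\Pi$, the logarithm maps $\G$ into $\mathfrak g$ and satisfies $\|\log V-\log V'\|_F\le b\|V-V'\|$ for some $b$. For $e\in\mathfrak g$ with $\|e\|_F=1$, choose an element of $S$ within $\eps$ of $\exp(b\eps e)$. Its logarithm $W$ satisfies $\|W-b\eps e\|_F\le b\eps$. Hence $\|W\|_F\le2b\eps$ and $\langle W,e\rangle\ge0$. Since $e$ is arbitrary, the finitely many matrices $W$ obtained in this way cannot be strictly separated from $0$. So some convex combination of them vanishes. The claim follows from $\exp W=\Pi+W+O(\|W\|^2)$.
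\end{proof}

\begin{lemma}\label{le:weights}
Suppose Assumption \ref{as:light} holds, and let $\eta>0$. For every sufficiently large integer $K$ and all sufficiently small $\delta$, each word $w$ of length $N=KN_\delta$ admits weights $\mu_v\ge0$, $|v|<N$, such that
\[
\Bigl\|\sum_v\mu_v\Delta_v-\Gamma_wA_w\Bigr\|\le\eta,\qquad\sum_v\mu_v\|\Delta_v\|^2\le\eta .
\]
Moreover, $A_w=U_w+o(1)$ uniformly over these words.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:weights}]
Fix an integer $K_0$ with $\lambda^{K_0}\le1/e$, so that $\lambda^{K_0N_\delta}\le\delta$. Call a word $v$ \emph{short} if $K_0N_\delta\le|v|<(K_0+1)N_\delta$, and let $K>K_0+1$. Below, the $O$-constants do not depend on $K$ or $w$, and the $o$-terms are uniform in $w$ for fixed $K$.

Let $\eps=\eps(N_\delta)$, so that $\eps^2\le\delta N_\delta\to0$. The matrices $U_vU_w^T$ with $v$ short are $\eps$-dense in $\G$. Lemma \ref{le:group} gives a probability vector $\nu$ on the short words such that
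\[
\sum_v\nu_vU_v=U_w+O(\delta N_\delta),\qquad\|U_v-U_w\|=O(\eps)\quad\text{whenever }\nu_v>0 .
\]
By Lemma \ref{le:exp}, and because $N\to\infty$ and $\delta N\to0$,
\[
A_v=U_v+O(\delta N_\delta)\quad\text{for short }v,\qquad A_w=U_w-\delta N\Gamma_wU_w+o(\delta N).
\]
In particular, $A_w=U_w+o(1)$. With $\mu_v=\nu_v/(\delta N)$ we obtain
\[
\sum_v\mu_v\Delta_v=\Gamma_wA_w+O(1/K)+o(1),\qquad
\sum_v\mu_v\|\Delta_v\|^2=O\Bigl(\frac{\eps^2+\delta^2N^2}{\delta N}\Bigr)=O(1/K)+o(1).
\]
It remains to take $K$ large and then $\delta$ small.
\end{proof}

\subsection{The number of iterations}

\begin{theorem}\label{th:main}
Suppose Assumptions \ref{as:stable} and \ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] With any margin, Algorithm \ref{al:main} returns $O_{k^*}=O_\infty$, and $k_{\min}\le k^*\le k_S<\infty$.
\item[(ii)] If Assumption \ref{as:light} holds and the damping is inward, then there are $a>0$ and $k_0$, independent of $\delta$, such that $(\mathcal L_{k_0},a,k_0)$ is a margin for all small $\delta$. With this margin and $\Lambda_w=\Gamma_w$,
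\[
k^*=O(N_\delta)=o(1/\delta).
\]
\item[(iii)] If Assumption \ref{as:light} holds and the damping is outward somewhere, then $k_{\min}\ge c/\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) This follows from Lemma \ref{le:test} and the result of \cite{WJO} recalled in Section \ref{se:pre}.

(ii) We claim that, for some integer $q\ge1$, the hypothesis of Lemma \ref{le:margin}(ii) holds for $(\mathcal L_q,1/q,q)$ and all $\delta<1/q^2$. If not, then for each $q$ there are $\delta_q<1/q^2$, a point $x_q\in O_q$, a word $w_q$ of length $q+1$, an index $i_q$ and $\Lambda_q\in\mathcal L_q$ such that $y_q=A_{w_q}x_q$ satisfies
\[
H_{i_q}(y_q)\ge1,\qquad\nabla H_{i_q}(y_q)^T\Lambda_qy_q<1/q .
\]
Here $O_q$ and $A_{w_q}$ are taken at $\delta=\delta_q$. Along a subsequence, $i_q=i$, $x_q\to x$, $U_{w_q}\to V\in\G$ and $\Lambda_q\to\Lambda\in\mathcal L$. For each fixed word $v$, passing to the limit in $A_vx_q\in X$ gives $A_v^0x\in X$. Hence $\Pi x\in D$ by \eqref{eq:core}. By \eqref{eq:exp0}, $A_{w_q}\to V$, so $y_q\to y=V\Pi x\in D$. Then $H_i(y)=1$ and $\nabla H_i(y)^T\Lambda y\le0$, which contradicts inward damping. This proves the claim, and provides $a$ and $k_0$.

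Choose $\eta$ with $(L_0R+\frac L2R^2)\eta<a$, and take $K$ from Lemma \ref{le:weights}. For every word of length $KN_\delta$, the weights of that lemma are feasible in \eqref{eq:sdp} with $s=t=\eta$. As $KN_\delta>k_0$ for small $\delta$, we get $k^*<KN_\delta$. Now use \eqref{eq:small}.

(iii) Let $y,i,\Lambda$ be as in the definition, $g=\nabla H_i(y)$ and $\beta=-g^T\Lambda y>0$. We first construct arbitrarily long words $w$, with bounded gaps between their lengths, such that
\begin{equation}\label{eq:bad}
g^T\Gamma_wy\le-\beta/4 .
\end{equation}
If $w$ consists of $w''$ followed by $w'$, so that $U_w=U_{w'}U_{w''}$, then \eqref{eq:Gamma} gives
\begin{equation}\label{eq:concat}
|w|\Gamma_w=|w'|\Gamma_{w'}+|w''|\,U_{w'}\Gamma_{w''}U_{w'}^T .
\end{equation}
Choose $\eta>0$ such that $g^TV\Lambda'V^Ty\le-\beta/2$ whenever $\|V-\Pi\|\le\eta$ and $\|\Lambda'-\Lambda\|\le\eta$. Choose $\ell$ with $\eps(\ell)\le\eta$, and a long word $u$ with $\|\Gamma_u-\Lambda\|\le\eta$. Build the product $U_uU_{v_1}U_uU_{v_2}\cdots U_u$ from left to right. At each stage pick $|v_j|<\ell$ so that the product to the left of the next factor $U_u$ is within $\eta$ of $\Pi$. By \eqref{eq:concat}, each copy of $u$ contributes at most $-\beta|u|/2$ to $|w|\,g^T\Gamma_wy$, and each $v_j$ contributes at most $C\ell$. So \eqref{eq:bad} holds if $|u|$ is large enough.

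Fix $s\in(0,1)$ and $y'\in D^\circ$. For each $\delta$ take such a word, with $\delta|w|\to s$, and put $x=U_w^Ty'$. By \eqref{eq:exp1}, $A_wx=y'-s\Gamma_wy'+O(s^2)+o(1)$. Therefore
\[
H_i(A_wx)\ge1+s\beta/4-Cs^2-C\|y'-y\|-o(1).
\]
Choose $s$ small and then $y'$ close to $y$. Then $x\notin O_\infty$ for small $\delta$. On the other hand, $A_vx=U_vU_w^Ty'+O(\delta|v|)$ by \eqref{eq:exp0}, and the compact set $\G y'$ lies in the interior of $X$. Hence $x\in O_k$ for all $k\le c/\delta$.
\end{proof}

Inward damping does not by itself help the S-test.

\begin{proposition}\label{pr:slow}
Suppose Assumption \ref{as:light} holds and $H_i^u(y)>1$ for some $y\in D^\circ$ and some $i$. Then $k_S\ge c/\delta$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:slow}]
Let $k\le c/\delta$, take any word $w$ of length $k+1$, and put $x=U_w^Ty$. If $c$ is small, \eqref{eq:exp0} gives $x\in O_k$ and $H_i^u(A_wx)>1$. At this point the left side of \eqref{eq:Stest} is positive and the right side is not.
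\end{proof}

The hypothesis holds, for instance, when a non-quadratic constraint is active at a point of the closure of $D^\circ$ where its quadratic upper bound is not tight.

\subsection{Star-shaped constraints and obstacles}

When all directions are damped at the same rate, the margin of Lemma \ref{le:margin}(i) suffices.

\begin{proposition}\label{pr:uniform}
Suppose Assumption \ref{as:light} holds with $B_\sigma=-\gamma_\sigma A^0_\sigma$ and $\gamma_\sigma>0$, and $X$ is strictly star-shaped with constant $a$. Then Algorithm \ref{al:main} with the margin $(\{I\},a,0)$ has $k^*=O(N_\delta)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:uniform}]
Here $\Gamma_w=\gamma_w\Pi$ with $\gamma_w\ge\min_\sigma\gamma_\sigma$. For the words in Lemma \ref{le:weights}, $\Pi A_w=A_w+o(1)$. Dividing the weights by $\gamma_w$ gives $\mathcal R(w)=O(\eta)+o(1)$, which is below $a$ for small $\eta$.
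\end{proof}

Obstacles inside the constraint set can lead to case (iii) of Theorem \ref{th:main}. If $\G$ acts transitively on the unit sphere of $E$, one extra quadratic constraint removes the delay. This covers a single rotation by an irrational multiple of $\pi$, and the case $\G=SO(d)$ with $d\ge2$.

\begin{proposition}\label{pr:cut}
Suppose Assumption \ref{as:light} holds, $\G$ acts transitively on the unit sphere of $E$, and $y^T\Lambda y>0$ for all $\Lambda\in\mathcal L$ and nonzero $y\in E$. Let $b$ be the least norm of a point $y\in E$ with $\max_iH_i(y)\ge1$. Suppose $\nabla H_i(y)^Ty>0$ whenever $y\in E$, $\|y\|=b$ and $H_i(y)=1$. Then there is $b'>b$ such that adding the constraint $\|\Pi x\|^2/b'^2\le1$ makes the damping inward and, for small $\delta$, leaves $O_\infty$ unchanged.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:cut}]
There is $b'>b$ such that every sphere of $E$ with radius in $(b,b']$ contains a point outside $X$. By transitivity, these spheres miss $D$. After the new constraint is added, $D$ is therefore the ball of radius $b$ in $E$. An active point $y$ of this ball has norm $b$ and maximizes $H_i$ on its sphere. So $\Pi\nabla H_i(y)$ is a positive multiple of $y$, and the damping is inward.

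Suppose that, for a sequence $\delta\to0$, the original set $O_\infty$ contains a point with $\|\Pi x\|>b'$. A trajectory from this point stays in $O_\infty$ and tends to zero, while $\|\Pi x(t)\|$ changes by $O(\delta)$ per step. So there are $x_\delta\in O_\infty$ with $\|\Pi x_\delta\|\to b'$. By \eqref{eq:core}, any limit point $x$ satisfies $\Pi x\in D$, a contradiction. Thus the invariant set $O_\infty$ already satisfies the new constraint.
\end{proof}

\section{Particular systems}\label{se:part}

We now evaluate $N_\delta$ in two cases and prove lower bounds on $k_{\min}$. The lower bounds need a constraint that an orbit of $\G$ touches at isolated points.

\begin{definition}
A point $y\in D$ is a \emph{nondegenerate contact} if $H_i(y)=1$ and $\nabla H_i(y)^Ty>0$ for some $i$, and
\begin{equation}\label{eq:contact}
\max_{l}H_l(z)\le1-c\min\{\|z-y\|,\|z+y\|\}^2\qquad\text{for all }z\in\G y .
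\end{equation}
\end{definition}

\subsection{Linear systems with oscillatory modes}

\begin{assumption}\label{as:torus}
Assumption \ref{as:light} holds with $M=1$ and $d=2r$. The matrix $U$ is block diagonal, its blocks are the planar rotations by $2\pi\theta_1,\dots,2\pi\theta_r$, and $1,\theta_1,\dots,\theta_r$ are rationally independent.
\end{assumption}

By Kronecker's theorem, $\G$ is then the torus of all block rotations. Let $\Pi_l$ be the orthogonal projector onto the $l$th plane. Since $\Gamma$ commutes with $U$, whose eigenvalues on $E$ are simple,
\[
\Gamma=\sum_{l=1}^r\gamma_l\Pi_l+W,
\]
where $W$ is skew-symmetric and block diagonal. The numbers $\gamma_l$ are the damping rates of the modes. Write $\gamma_{\min}$ and $\gamma_{\max}$ for the smallest and the largest.

\begin{proposition}\label{pr:modes}
Suppose Assumption \ref{as:torus} holds, $\gamma_{\min}>0$, $X$ is strictly star-shaped with constant $a$, and
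\begin{equation}\label{eq:spread}
LR^2(\gamma_{\max}/\gamma_{\min}-1)<a .
\end{equation}
Then Algorithm \ref{al:main} with the margin $(\{I\},a,0)$ has $k^*=O(N_\delta)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:modes}]
Let $\gamma=\gamma_{\min}$, and take $w$ and the weights from Lemma \ref{le:weights}. For each $V\in\G$, the proof of that lemma provides a short word $v$ with $\Delta_v=(V-\Pi)U_w+o(1)$. Divide the weights by $\gamma$. For each $l$, add the weight $(\gamma_l/\gamma-1)/2$ at the word for $V=\Pi-2\Pi_l$. For a small $h>0$, add the weight $1/h$ at the word for $V=\exp(-hW/\gamma)\in\G$. Up to errors $O(\eta+h)+o(1)$, the new weights give
\begin{align*}
\sum_v\mu_v\Delta_v&=\Bigl(\Gamma/\gamma-\sum_l(\gamma_l/\gamma-1)\Pi_l-W/\gamma\Bigr)U_w=U_w=A_w,\\
\sum_v\mu_v\Delta_v^T\Delta_v&=2\sum_l(\gamma_l/\gamma-1)\Pi_l .
\end{align*}
So $\mathcal R(w)\le LR^2(\gamma_{\max}/\gamma-1)+O(\eta+h)+o(1)$, which is below $a$ for small $\eta$ and $h$.
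\end{proof}

Condition \eqref{eq:spread} is automatic for convex constraints, for a single mode, and for equal damping rates. Example \ref{ex:out} shows that it cannot be omitted.

Recall that $\theta\in\R^r$ is \emph{badly approximable} if
\begin{equation}\label{eq:dio}
\operatorname{dist}(j\theta,\Z^r)\ge c\,j^{-1/r-\alpha}\qquad\text{for all integers }j\ge1
\end{equation}
holds with $\alpha=0$. Such vectors exist for every $r$ \cite{Cas}. By the Borel--Cantelli lemma, almost every $\theta$ satisfies \eqref{eq:dio} for each $\alpha>0$, with $c$ depending on $\alpha$. We call these vectors \emph{typical}.

\begin{theorem}\label{th:torus}
Suppose Assumption \ref{as:torus} holds, and Algorithm \ref{al:main} is run under the hypotheses and with the margin of Theorem \ref{th:main}(ii) or Proposition \ref{pr:modes}. Then $k^*=O(\delta^{-r/(r+2)})$ if $\theta$ is badly approximable, and $k^*\le\delta^{-r/(r+2)+o(1)}$ if $\theta$ is typical. If there is also a nondegenerate contact $y$ with $\Pi_ly\ne0$ for all $l$, then
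\[
k_{\min}\asymp k^*\asymp\delta^{-r/(r+2)}
\]
in the first case, and both $k_{\min}$ and $k^*$ equal $\delta^{-r/(r+2)+o(1)}$ in the second.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:torus}]
Assume \eqref{eq:dio}. We estimate $\eps(N)$ by a classical transference argument \cite{Cas}. For $T\ge1$, the lattice
\[
\{(j/T,\ T^{1/r}(j\theta-p)):j\in\Z,\ p\in\Z^r\}\subset\R^{r+1}
\]
has determinant one. Its nonzero vectors have norm at least $cT^{-\alpha}$, as one sees from the cases $j=0$, $0<|j|<T$ and $|j|\ge T$. By Minkowski's second theorem, its last successive minimum, and hence its covering radius, is at most $CT^{r\alpha}$. Apply this to the point $(0,T^{1/r}\xi)$ for any $\xi\in\R^r$. We find $j$ with $|j|\le CT^{1+r\alpha}$ and $\operatorname{dist}(j\theta-\xi,\Z^r)\le CT^{r\alpha-1/r}$. After translating the range of $j$, this gives $\eps(N)=O(N^{-1/r})$ for badly approximable $\theta$, and $\eps(N)\le N^{-1/r+o(1)}$ for typical $\theta$. The upper bounds follow from \eqref{eq:Nd} and $k^*=O(N_\delta)$.

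For the lower bounds we run the system backward from $y$. Let $\mathcal C$ be the oriented boundary of a thin annulus around the unit circle, containing no eigenvalue of $F$, and put
\[
P=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(zI-A)^{-1}dz,\qquad
S=\frac1{2\pi\mathrm i}\oint_{\mathcal C}z^{-1}(zI-A)^{-1}dz .
\]
These matrices are real, with $P=\Pi+O(\delta)$ and $S=U^T+O(\delta)$. Hence $S^j=(U^T)^j+O(\delta j)$ for $1\le j\le1/\delta$. Also $A^NS^N=P$, and $A^{N-j}S^N=S^j$ for $1\le j\le N$.

Let $x=(1+K\delta)S^Ny$ with $1\le N\le1/\delta$. Then $A^Nx=y+K\delta y+O(\delta)$, where the $O$-constant is independent of $K$ once $K\delta\le1$. Since $\nabla H_i(y)^Ty>0$, we can fix $K$ so that $A^Nx\notin X$ for small $\delta$. For $1\le j\le N$, we have $A^{N-j}x=z_j+O(\delta j)$ with $z_j=(U^T)^jy$. As $\Pi_ly\neq0$ for all $l$,
\[
\min\{\|z_j-y\|,\|z_j+y\|\}\ge\tfrac12\|z_{2j}-y\|\ge c\operatorname{dist}(2j\theta,\Z^r).
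\]
By \eqref{eq:contact} and \eqref{eq:dio},
\[
\max_lH_l(A^{N-j}x)\le1-cj^{-2/r-2\alpha}+C\delta j .
\]
This is at most one for all $j\le N$ if $N=\lfloor c\,\delta^{-1/(1+2/r+2\alpha)}\rfloor$ with $c$ small. Then $x\in O_{N-1}\setminus O_N$, so $k_{\min}\ge N$. Take $\alpha=0$ in the first case and let $\alpha\to0$ in the second.
\end{proof}

\subsection{Switched linear systems}

With several modes, \eqref{eq:sdp} can use all shorter words, and not only the prefixes of $w$. Non-commuting rotations fill their group much faster than a single rotation does. We use two results on a compact connected Lie group and a finitely supported probability measure $\nu$ on it. Suppose that the support of $\nu$ contains the identity and generates a dense subgroup.
\begin{enumerate}
\item[(V)] If the group is semisimple, there are $c,C>0$ such that $|\int f\,d\nu^{*N}-\int f|\le Ce^{-N^c}$ for all $N\ge1$ and all $1$-Lipschitz functions $f$. Here $\int f$ is the Haar mean. This follows from the estimates of Varj\'u \cite{Var}.
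\item[(BS)] If the group is simple, $\nu$ is symmetric, and the elements of its support act on the Lie algebra by matrices with algebraic entries in a fixed basis, then convolution by $\nu$ has norm less than one on the mean-zero functions in $L^2$. This is due to Benoist and de Saxc\'e \cite{BS}, extending work of Bourgain and Gamburd.
\end{enumerate}

\begin{theorem}\label{th:switched}
Suppose Assumption \ref{as:light} holds with $\G=SO(d)$ and $d\ge3$, and Algorithm \ref{al:main} is run under the hypotheses and with the margin of Theorem \ref{th:main}(ii) or Proposition \ref{pr:uniform}.
\begin{enumerate}
\item[(i)] $k^*\le(\ln(1/\delta))^{C}$.
\item[(ii)] If $d\ne4$ and the $U_\sigma$ have algebraic entries, then $k^*=O(\ln(1/\delta))$. The number and sizes of the LMI problems solved, and the number of constraints in the returned description of $O_\infty$, are then bounded by a polynomial in $1/\delta$.
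\item[(iii)] If there is a nondegenerate contact, then $k_{\min}\ge c\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:switched}]
Let $\nu$ give equal weights to $\Pi,U_1,\dots,U_M$, and let $q=\dim\G$. Then $\nu^{*N}$ is supported on the products of length at most $N$. A ball of radius $s\le1$ in $\G$ has Haar measure at least $cs^q$.

(i) If no such product is within $s$ of $V$, then $f=\max\{0,s-\|\cdot-V\|\}$ vanishes on the support of $\nu^{*N}$ and has Haar mean at least $cs^{q+1}$. By (V), $\eps(N+1)^{q+1}\le Ce^{-N^c}$. Hence $N_\delta$ is polylogarithmic in $1/\delta$.

(ii) We pass from a spectral gap to density as in \cite{HRC}. Let $T$ be convolution by $\nu$. The operator $T^*T$ is convolution by a measure to which (BS) applies. So $T$ has norm $\beta<1$ on mean-zero functions. Let $\mathcal B$ be the ball of radius $s$ around $\Pi$, and $h$ its measure. For $V\in\G$,
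\[
\langle T^N\mathbf 1_{\mathcal B},\mathbf 1_{V\mathcal B}\rangle\ge h^2-\beta^Nh .
\]
If $\beta^N<h$, some product of length at most $N$ is therefore within $2s$ of $V$. Thus $\eps(N)\le Ce^{-cN}$ and $N_\delta=O(\ln(1/\delta))$. The algorithm uses only words of length at most $k^*+1$, and there are $\delta^{-O(1)}$ of them.

(iii) We may assume $k_{\min}\le N_\delta$, since $N_\delta\ge\ln(1/\delta)$. Let $y$ be the contact and $g=\nabla H_i(y)$. The orbit $\G y$ is a sphere on which $y$ maximizes $H_i$, so $g^T(z-y)=O(\|z-y\|^2)$ for $z\in\G y$. Let $\eta=K\delta N_\delta$ and $\Sigma=(1+\eta)\G y$. For $x\in\Sigma$ and $|v|\le N_\delta$, \eqref{eq:exp0} gives
\[
A_vx=(1+\eta)z+O(\delta N_\delta),\qquad z=U_vx/(1+\eta)\in\G y .
\]
For each $x$, some such $v$ has $\|z-y\|^2=O(\delta N_\delta)$. For this word, $H_i(A_vx)\ge1+\eta\,g^Ty-C\delta N_\delta-C\eta^2$. So $\Sigma$ misses $O_\infty$ if $K$ is a large constant.

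Each $x\in\Sigma$ is thus excluded by a word of length at most $k_{\min}$. By \eqref{eq:contact}, a word can exclude $x$ only if the corresponding $z$ is within $O(\sqrt\eta)$ of $y$ or $-y$. One word therefore excludes a fraction $O(\eta^{(d-1)/2})$ of $\Sigma$. As $\G$ is not abelian, $M\ge2$, and there are fewer than $M^{k_{\min}+1}$ such words. Hence $M^{k_{\min}+1}\ge c\,\eta^{-(d-1)/2}$. The proof of (i) shows that $\eta=\delta^{1-o(1)}$, which gives the claim.
\end{proof}

\section{Illustrative examples}\label{se:ex}

\begin{example}
This example has only quadratic and linear constraints. Let $n=2$ and $A=(1-\delta)U$, where $U$ is the rotation by $2\pi\theta$ and $\theta=(\sqrt5-1)/2$ is badly approximable. Let
\[
H_1=\frac{\|x\|^2}4,\qquad H_{2,3}=\frac3{10}(\sqrt3x_1\pm x_2),\qquad H_4=\frac{4x_1-\|x\|^2}3 .
\]
The last constraint excludes the open unit disc around $(2,0)$. Its active points have the form $(2-\cos\phi,\pm\sin\phi)$ with $\phi\in[0,\pi]$. At such a point the linear constraints require $\sqrt3-\cos(\phi+\pi/6)\le5/3$. This forces $\phi<\pi/3$ and $x_1<3/2$, so $\nabla H_4(x)^Tx=(6-4x_1)/3>0$. Thus $X$ is strictly star-shaped. On the unit circle, $H_4(z)=1-\frac23\|z-e_1\|^2$ and the other functions are at most $3/5$. So $e_1=(1,0)$ is a nondegenerate contact. With the margin $(\{I\},a,0)$, Theorem \ref{th:torus} gives
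\[
k_{\min}\asymp k^*\asymp\delta^{-1/3}.
\]

In contrast, $k_S\ge c/\delta$. To see this, take a random vector $\xi$ with $\|\mathbb E\xi\|=5/3$ and $\mathbb E\|\xi\|^2=37/10$. Then $\mathbb EH_i(A^j\xi)\le1$ for $i\le3$ and all $j$. Moreover,
\[
\mathbb EH_4(A^j\xi)\le f\bigl((1-\delta)^j\bigr),\qquad f(s)=\frac{20}9s-\frac{37}{30}s^2,
\]
with equality when $A^j\mathbb E\xi$ points along $e_1$. Since $f(1)=89/90$, all constraints hold in expectation for $j\le c/\delta$. Since $f(9/10)=1001/1000$, the direction of $\mathbb E\xi$ can be chosen so that the last one fails in expectation at a later time. If \eqref{eq:Stest} held for some $k\le c/\delta$, taking expectations at $\xi,A\xi,A^2\xi,\dots$ would show that no constraint ever fails in expectation.
\end{example}

\begin{example}
Let $n=3$ and $A_\sigma=(1-\delta)U_\sigma$, where $U_1$ and $U_2$ are the rotations by $\arccos(3/5)$ about two coordinate axes. They have rational entries and infinite order, so $\G=SO(3)$. Let $H_1=\|x\|^2/4$ and $H_2=x_1-x_2^4/100$. The set $X$ is not convex. Where $H_2$ is active in $X$, we have $\nabla H_2(x)^Tx=1-3x_2^4/100\ge1/2$. So $(\{I\},1/2,0)$ is a margin. On the unit sphere $H_2(z)\le1-\frac12\|z-e_1\|^2$, so $e_1$ is a nondegenerate contact. By Theorem \ref{th:switched},
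\[
k_{\min}\asymp k^*\asymp\ln(1/\delta).
\]
The bound used by the S-test is $H_2^u=x_1+\frac{L_2}2\|x\|^2$ with $L_2>0$. It exceeds one at $te_1\in D^\circ$ for $t<1$ close to one. By Proposition \ref{pr:slow}, $k_S\ge c/\delta$, which is exponentially larger than $k^*$.
\end{example}

\begin{example}\label{ex:out}
Let $x=(z_1,z_2)\in\R^2\times\R^2$, $H_1=\|x\|^2/9$ and $H_2=\|z_1\|^2-\|z_2\|^2$. This set is strictly star-shaped. Let $A$ rotate the two planes as in Assumption \ref{as:torus} and contract them by the factors $1-\delta$ and $1-3\delta$. Then $D=X$ and $\Gamma=\Pi_1+3\Pi_2$. At a point $y$ with $\|z_1\|^2=2$ and $\|z_2\|^2=1$, we have $H_2(y)=1$ and $\nabla H_2(y)^T\Gamma y=-2$. By Theorem \ref{th:main}(iii), $k_{\min}\ge c/\delta$.
\end{example}

\section{Conclusions}

We have added a gradient-based LMI test to the algorithm of \cite{WJO}, for constraints with Lipschitz gradients. The algorithm remains exact for every stable system. For lightly damped systems with inward damping and a suitable margin, its number of iterations is governed by how fast the undamped dynamics fill a compact group, and is of smaller order than the settling time. For badly approximable frequencies, and for algebraic rotations dense in $SO(d)$ with $d\ge3$ and $d\neq4$, it stops within a constant factor of $k_{\min}$ under the contact conditions of Theorems \ref{th:torus} and \ref{th:switched}. We have not treated damping that is neither inward nor outward somewhere, or the non-differentiable constraints allowed in \cite{WJO}. Finding a margin for a general non-convex set by convex optimization also remains open.

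\end{document}
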